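\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\gp}{\textsc{gp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\trans}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Worst-Case Complexity of High-Dimensional\\ Gaussian Process Inference with Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian process can be conditioned on $N$ gradients in dimension $D>N$ with $\mathcal O(N^2D+N^6)$ operations, and with $\mathcal O(N^2D+N^3)$ in a special quadratic case. We ask whether the second bound can extend to standard kernels, and give evidence that it cannot.
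For the squared exponential and rational quadratic kernels and any fixed $a\in(0,1]$, every polynomially conditioned sparse linear system with $(ND)^{1-o(1)}$ nonzeros reduces to one polynomially conditioned inference problem with $N$ gradients in dimension $D\le N^a$. The reduction takes almost linear time and works at logarithmic precision. It also covers Mat\'ern kernels with $\nu>3$ when $a\ge 1/(\lceil\nu\rceil-2)$.
A nearly cubic method for any of these kernels would solve general sparse systems with $m$ nonzeros in $m^{3/2+o(1)}$ bit operations, where the best published bound is quadratic.
For $D\approx N$ we prove an equivalence: inference with these kernels has the same exponent as solving arbitrary systems built from boundedly many Kronecker products and sparse matrices.
Finally, for every differentiable radial kernel that is valid in all dimensions and efficiently computable, evaluating the marginal likelihood to inverse polynomial accuracy is as hard as counting $5$-cliques.
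\end{abstract}

\section{Introduction}

Because differentiation is linear, a Gaussian process (\gp) conditioned on gradients has a closed-form posterior \citep[Ch.~9.4]{rw}. Computing it from $N$ gradients in $\R^D$ means solving a linear system with $ND$ unknowns. \citet{deroos} found that, for stationary and dot product kernels, the matrix of this system is a Kronecker product plus a correction of rank at most $N^2$. This gives a matrix-vector product in $\mathcal O(N^2D)$ operations. When $N<D$ it also leaves a core system with only $N^2$ unknowns, and hence a direct method of cost $\mathcal O(N^2D+N^6)$. For a quadratic kernel and a quadratic objective they solved the core system in closed form and reached $\mathcal O(N^2D+N^3)$.

The last bound is the cost of ordinary \gp\ regression on $N$ function values. If it held for the kernels used in practice, gradients would be computationally free. The hope is reasonable, since the core matrix has $N^4$ entries but is determined by fewer than $N^2$ pairwise distances. There is a similar hope for $N>D$, where a matrix with $(ND)^2$ entries is determined by $ND$ coordinates.

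We show that this economy of description is deceptive. With a smooth kernel, the locations of the observations can be used to program the Gram matrix. A system with $N\min(N,D)$ effective unknowns can be made to solve an \emph{arbitrary} polynomially conditioned sparse system of almost the same size.

\paragraph{Contributions}
All results are worst-case reductions for inputs of logarithmic precision, polynomial condition numbers and inverse polynomial accuracy. The reductions themselves are unconditional.
\begin{itemize}
\item For sufficiently smooth radial kernels, a sparse system with $m$ nonzeros reduces to one noise-free inference problem with $ND=m^{1+o(1)}$ (Theorem~\ref{thm:sparse}). For the squared exponential kernel this holds for $N<D$, and also when $D$ is any fixed power $N^a$ with $0<a\le1$. Unless sparse systems have subquadratic solvers, inference needs $(ND)^{2-o(1)}$ bit operations on these instances. This is $N^{4-o(1)}$ in the low-data regime.
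\item For $D\approx N$ and the squared exponential, rational quadratic or Mat\'ern kernel with $\nu>3$, inference is complete for linear systems built from boundedly many Kronecker products and sparse matrices (Theorem~\ref{thm:complete}). All these kernels therefore have the same exponent.
\item For every radial kernel in Definition~\ref{def:kernel} and every fixed noise level, the marginal likelihood counts $5$-cliques (Theorem~\ref{thm:clique}). Krylov methods evaluate it in $\mathcal O(N^2D+N^5)$ arithmetic operations, which matches exhaustive search for $5$-cliques.
\item The tractable quadratic case stops at degree two in the same sense: with a small noise variance, the cubic polynomial kernel already encodes general sparse systems (Corollary~\ref{cor:poly}).
\end{itemize}

\section{Theory}

After fixing the model, we state the three theorems and explain the mechanism behind each. Complete proofs are in the appendices.

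\subsection{Gaussian Processes}

A radial covariance function that is valid in every dimension is a mixture of Gaussians \citep{schoenberg}. A constant component has no effect on gradients, and lengthscales can be absorbed into the inputs. This leads to the following class.

\begin{definition}\label{def:kernel}
A \emph{radial kernel} is a function $k(x,x')=\int e^{-t\|x-x'\|^2/2}\,d\mu(t)$, where $\mu$ is a probability measure on $(0,\infty)$ whose moments $\mu_j=\int t^j d\mu$ satisfy $\mu_1<\infty$. It is \emph{$p$-smooth} if $\mu_{p+\eta}<\infty$ for some $\eta\in(0,1]$. We write
\[
\alpha(r)=\int t\,e^{-tr/2}d\mu(t),\qquad \beta(r)=\int t^2e^{-tr/2}d\mu(t).
\]
We assume that $\alpha$ and $\beta$ at positive $\ell$-digit arguments, and each finite integer moment, can be evaluated to $\ell$ digits in time polynomial in $\ell$.
\end{definition}

The squared exponential kernel ($\mu$ a point mass) and the rational quadratic kernel ($\mu$ a gamma law) are $p$-smooth for all $p$. The Mat\'ern kernel ($\mu$ an inverse gamma law of shape $\nu$) belongs to the class when $\nu>1$, and is $p$-smooth when $\nu>p$. We take the parameters of these kernels to be rational.

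\paragraph{Notation}
The inputs $x_1,\dots,x_N$ and the observed gradients are the columns of $X,G\in\R^{D\times N}$. We identify such matrices with vectors in $\R^{DN}$. The Gram matrix $\K=\nabla K\nabla'$ has diagonal blocks $\mu_1I$ and off-diagonal blocks
\begin{equation}\label{eq:block}
\K_{ac}=\alpha(r_{ac})\,I-\beta(r_{ac})\,(x_a-x_c)(x_a-x_c)\trans,\qquad r_{ac}=\|x_a-x_c\|^2 .
\end{equation}
The \emph{inference problem} with noise variance $\sigma^2\ge0$ asks for the weights $Z=(\K+\sigma^2I)^{-1}G$ of the posterior mean. Norms are Euclidean for vectors and spectral for operators, and $\odot$ is the entrywise product.

\begin{definition}
A family of linear systems with size parameter $m$ is \emph{regular} if its input numbers are dyadic rationals with $\mathcal O(\log m)$ binary digits, and each system matrix and its inverse have norm $m^{\mathcal O(1)}$. To \emph{solve} a system is to compute its solution with error at most $m^{-C}$, for a prescribed constant $C$.
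\end{definition}

The size parameters that occur below are polynomially related, so it does not matter which one is used. Time means bit operations on a random access machine unless stated otherwise. A time bound for regular systems must hold for every choice of the constants in the definition, and its $m^{o(1)}$ factor may depend on them. Any solver that is polylogarithmic in the condition number and the inverse accuracy is of this kind. Randomized solvers that succeed with high probability are allowed.

\subsection{Universality of the Gram Matrix}

\begin{theorem}\label{thm:sparse}
Fix an integer $p\ge3$, a $p$-smooth radial kernel and a constant $C$. Let $A\xi=y$ be a regular system with at most $m$ nonzeros, and let $m^{1/p}\le d\le m^{1/2}$. In time $m^{1+o(1)}$ one can construct a regular, noise-free inference problem with
\[
N\le m^{1+o(1)}/d,\qquad D\le d\,m^{o(1)},
\]
that has the following properties.
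\begin{enumerate}
\item A known multiple of a known subvector of $Z$ is within $m^{-C}$ of $\xi$.
\item The same accuracy is obtained, in time $m^{1+o(1)}$, from the posterior mean gradients at no more than $N$ known test points.
\end{enumerate}
Both recoveries tolerate inverse polynomial errors in their inputs. They remain valid for all noise variances below a threshold $m^{-\mathcal O(1)}$. For $d=m^{1/2}$ one may also require $N<D$.
\end{theorem}

The size of the encoded system is essentially the largest possible. The inference problem is described by $\mathcal O(ND\log m)$ bits, and $A$ needs $\Omega(m)$ bits in general.

The construction has three steps. First, split the input coordinates into $p$ groups. Under the prior, the derivative of $f$ at the origin taken once in each group is a tensor with independent Gaussian entries. A signed sum of $2^{p-1}$ nearby gradients observes, approximately, this tensor contracted with $p-1$ vectors of our choice. A reflection symmetry separates these sums exactly from the rest of the data (Appendix~\ref{app:kernel}).

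Second, view the tensor as an array of matrices. Suitable contractions force one matrix to be a sum of two others, or a left or right multiple of another. Conditioning on them makes the posterior mean execute a program (Appendix~\ref{app:probes}).

Third, such programs act on whole rows and columns at once, because a gradient always reveals all of its coordinates. A general sparse matrix needs separate control of every entry. We obtain it by hiding almost $n^2$ independent scalar multiplications inside $n^{o(1)}$ products of $n\times n$ matrices (Appendix~\ref{app:sparse}).

\subsection{Limits of Kernel Structure}

By Eq.~\eqref{eq:block}, the fast multiplication of \citet{deroos} can be written as
\begin{equation}\label{eq:mvm}
\K Z=ZK_\alpha-X\,\mathcal S(X\trans Z),\qquad [K_\alpha]_{ac}=\alpha(r_{ac}).
\end{equation}
Here $\mathcal S(P)=\diag(R\mathbf 1)-R\trans$, where $R_{ac}=\beta(r_{ac})(P_{ac}-P_{cc})$ for $a\ne c$ and $R_{aa}=0$. The linear map $\mathcal S$ has at most $4N^2$ nonzero coefficients. So $\K$ belongs to the following class, up to padding.

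\begin{definition}
A \emph{structured system} of order $n^2$ is given by an expression with a bounded number of sums and products. Each leaf of the expression is either a Kronecker product of two $n\times n$ matrices, or an $n^2\times n^2$ matrix with at most $n^2$ nonzeros.
\end{definition}

This class contains matrix equations $\sum_iA_iYB_i=F$ with any fixed number of terms. It also contains multi-task \gp\ models with missing entries or entrywise noise variances. Gradient inference is a hardest member.

\begin{theorem}\label{thm:complete}
Fix a $3$-smooth radial kernel and $c\ge2$. If one of the following can be solved in time $n^{c+o(1)}$, then so can the other two.
\begin{enumerate}
\item[(a)] Regular noise-free inference problems with $N<D\le n$.
\item[(b)] Regular inference problems with $N,D\le n$ and arbitrary noise variance.
\item[(c)] Regular structured systems of order $n^2$, for every fixed bound on the size of the expression.
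\end{enumerate}
\end{theorem}

Statement (c) mentions no kernel and does not require symmetry or definiteness. Hence no property of the Gram matrix beyond the form of Eq.~\eqref{eq:mvm} can improve the worst-case exponent.

\subsection{Marginal Likelihood}

The log marginal likelihood is
\[
-\tfrac12\ip{G}{(\K+\sigma^2I)^{-1}G}-\tfrac12\log\det(\K+\sigma^2I)-\tfrac{ND}2\log2\pi .
\]
Its determinant term is hard for a separate reason, which needs neither extra smoothness nor poor conditioning.

\begin{theorem}\label{thm:clique}
Fix any radial kernel and any $\sigma^2\ge0$. There is a constant $C$ such that the number of $5$-cliques in a graph on $n$ vertices can be computed in time $n^{3+o(1)}$ from $1024$ values of the log marginal likelihood, each known to additive error $n^{-C}$. The instances have $N=5n$, $D=N+1$, inputs with $\mathcal O(\log n)$ digits, and condition number $1+o(1)$.
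\end{theorem}

The fifth term in the expansion of the log determinant is a sum over pentagons of data points. The factors $\beta(r_{ac})$ in Eq.~\eqref{eq:block} depend on the five sides of a pentagon. The inner products of consecutive difference vectors depend on its five diagonals. Together they test all ten edges of a $5$-clique (Appendix~\ref{app:clique}).

\section{Related Work}

The starting point of this paper is the decomposition of \citet{deroos}. \citet{ament} extended its fast multiplication to composite kernels and to Hessian observations. \citet{eriksson} and \citet{padidar} obtained scalable approximations by interpolation and by variational inference. \citet{seung} reduce the gradients in a Vecchia conditioning set to directional derivatives, at a cost that is again of sixth order in the size of that set. We know of no earlier reduction that explains why the exponent in $N$ should exceed that of regression on function values.

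\citet{backurs} proved conditional quadratic lower bounds for kernel methods on function values. \citet{kyng} showed that several classes of structured sparse systems are as hard as general ones, and \citet{augenstein} gave a reduction from sparse systems to Maxwell's equations. Theorem~\ref{thm:sparse} follows their approach to hardness, with the difference that only about $\sqrt m$ data points are needed. For regular sparse systems, \citet{peng} first beat the cost of matrix multiplication. The best published bound we know is $m^{2+o(1)}$ bit operations \citep{kelner}.

Several ingredients of our construction are classical. The use of lattice points on spheres to isolate triangles comes from \citet{behrend} and \citet{ruzsa}. That matrix multiplication contains almost $n^2$ independent scalar products is due to \citet{strassen}. Permutations are routed by the network of \citet{benes} and \citet{waksman}. Writing a computation as a linear system is an old device \citep{valiant,hhl}. The appearance of polynomial models at long lengthscales is the flat limit of \citet{driscoll}.

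\citet{musco} showed that accurate log determinants detect triangles, by isolating the third term of a power series. Theorem~\ref{thm:clique} uses their idea, together with the usual inclusion-exclusion over color classes. The new observation is that the fifth term of a gradient Gram matrix sees a complete graph. The standard matrix multiplication algorithms for $5$-cliques take at least $n^4$ time even if the matrix multiplication exponent $\omega$ equals $2$ \citep{nesetril,eisenbrand}. Several fine-grained hypotheses about cliques and hypercliques were refuted in 2026 (see, e.g., \citealp{alman}). We therefore state Theorem~\ref{thm:clique} as a reduction and assume no such hypothesis.

\section{Applications}

We now draw consequences for regression, for polynomial kernels, and for model selection.

\subsection{Regression}

\begin{corollary}\label{cor:lower}
Fix a $p$-smooth radial kernel with $p\ge3$, an exponent $a\in[\frac1{p-1},1]$, and $c\ge1$. Suppose regular noise-free problems with at most $N$ gradients in dimension at most $N^a$ can be solved in time $(N^{1+a})^{c+o(1)}$. Then regular sparse systems with $m$ nonzeros can be solved in time $m^{c+o(1)}$.

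If the solver only returns weights whose posterior mean has relative error $1/2$ in the norm of the reproducing kernel Hilbert space, the conclusion holds with exponent $\max\{c,\,2-\frac a{1+a}\}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sparse} with $d=m^{a/(1+a)}$. The instance fits the stated bounds for some $N=m^{1/(1+a)+o(1)}$, which proves the first claim.

The weaker guarantee reads $\|\hat Z-Z\|_{\K}\le\frac12\|Z\|_{\K}$, where $\|Z\|_\K^2=\ip{Z}{\K Z}$. Repeatedly apply the solver to the current residual and add its output, rounding to $\mathcal O(\log m)$ digits. By regularity, each round halves the error up to an additive $m^{-C'}$, where $C'$ is as large as we like. Hence $\mathcal O(\log m)$ rounds suffice. By Eq.~\eqref{eq:mvm}, each residual costs $N^{2+a+o(1)}=m^{2-a/(1+a)+o(1)}$.
\end{proof}

In the low-data regime, Theorem~\ref{thm:sparse} turns a method of cost $(N^2D+N^{c})^{1+o(1)}$ with $c\ge3$ into a sparse solver of cost $m^{c/2+o(1)}$. Any $c<4$ would improve on \citet{kelner}.

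For $N>D$, Corollary~\ref{cor:lower} gives the conditional lower bound $(ND)^{2-o(1)}$, while a dense solver that ignores all structure uses $(ND)^{\omega+o(1)}$ arithmetic operations. If sparse systems need quadratic time, kernel structure can thus save at most $\omega-2$ in this exponent.

\subsection{Probabilistic Linear Algebra}

\citet{deroos} use the quadratic kernel to build linear solvers, and this is where their cubic bound arises. One more degree changes the situation completely.

\begin{corollary}\label{cor:poly}
For each integer $p\ge3$, Theorem~\ref{thm:sparse} holds for the polynomial kernel $k(x,x')=(x\trans x')^p/p!$, with the noise-free problem replaced by one with a specified positive noise variance $m^{-\mathcal O(1)}$.
\end{corollary}

The proof is in Appendix~\ref{app:assembly}. The noise is needed only because the Gram matrix of a polynomial kernel may be singular.

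\subsection{Model Selection}

In exact arithmetic, standard methods already lower the exponent $6$ to $5$. Let $\mathcal V$ be the span of the inputs. By Eq.~\eqref{eq:block}, $\K$ preserves $\mathcal V^N$ and acts as $K_\alpha\otimes I$ on its orthogonal complement. After $\mathcal O(N^2D)$ operations, there remains a matrix of order at most $N^2$ that can be applied in $\mathcal O(N^3)$ operations. Conjugate gradients solves a system with this matrix in at most $N^2$ steps. The randomized algorithm of \citet{wiedemann} finds its determinant with $\mathcal O(N^2)$ multiplications by the matrix and $N^{4+o(1)}$ further operations. The marginal likelihood therefore costs $\mathcal O(N^2D+N^5)$ operations, counting scalar function evaluations as unit cost.

The reduction in Theorem~\ref{thm:clique} also applies in this model. An exponent below $5$ would beat exhaustive search for $5$-cliques by a polynomial factor. An exponent below $4$ would beat the algorithms of \citet{nesetril} and \citet{eisenbrand} for every value of $\omega$. This includes the Mat\'ern kernels with $\nu=3/2$ and $\nu=5/2$.

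\section{Discussion and Future Work}

The decomposition of \citet{deroos} reduces the number of coupled unknowns from $ND$ to $N\min(N,D)$. For smooth kernels we have shown that the remaining system can be as hard as a general sparse system of almost that size. Fast methods for these kernels must therefore use assumptions on the inputs or the noise, approximate the model, or advance general sparse linear algebra.

The results have limits. They are reductions and not unconditional lower bounds. The inputs in Theorem~\ref{thm:sparse} are tightly clustered relative to the lengthscale, and the condition numbers are large polynomials. Some ill-conditioning is unavoidable, since conjugate gradients solves well-conditioned instances with few applications of Eq.~\eqref{eq:mvm}. Theorem~\ref{thm:clique} concerns high accuracy and does not obstruct coarse stochastic estimates of the likelihood. Theorems~\ref{thm:sparse} and~\ref{thm:complete} make no claim about Mat\'ern kernels with $\nu\le3$. Finally, Theorem~\ref{thm:complete} identifies a common exponent but does not determine its value.

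\appendix

\section{Linear Algebra}\label{app:la}

This appendix turns a sparse system into a square system of tensor contractions. No kernel is involved. Throughout, $p\ge3$ is fixed and $m^{1/p}\le d\le m^{1/2}$. A number is \emph{short} if it is a dyadic rational with $\mathcal O(\log m)$ digits.

\paragraph{Notation}
Put $\kappa=\lceil\sqrt{\log_2d}\,\rceil$ and $q=2^\kappa$, so that $q=m^{o(1)}$. Define
\[
V_0=\{q,\dots,2q-1\}^\kappa\ \subset\ V=\{0,\dots,3q-1\}^\kappa,\qquad n=2|V| .
\]
Then $d\le|V_0|=2^{\kappa^2}\le n\le d\,m^{o(1)}$. The first half of the coordinates of $\R^n$ is indexed by $V$.

Let $w$ be the least power of two with $wd^2\ge m$, so that $w\le2m/d^2\le2d^{p-2}$. Factor $w=n_1\cdots n_{p-2}$ into powers of two as evenly as possible. Then $n_l\le4d$. Set
\[
E=\R^{n_1}\otimes\dots\otimes\R^{n_{p-2}}\otimes\R^n\otimes\R^n,\qquad\dim E=m^{1+o(1)} .
\]
An element $Y\in E$ consists of $w$ blocks $Y[j]\in\R^{n\times n}$. The address $j=(j_1,\dots,j_{p-2})$ is a bit string. Let $E_0$ be the subspace whose blocks are supported on $V_0\times V_0$. Its dimension is a power of two and at least $m$. Its coordinates are indexed by the bits of $j$ together with the $\kappa$ low bits of each digit of the row and column index. Maps on $E_0$ are extended by zero on $E_0^\perp$.

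\subsection{Programs}

A \emph{program} of length $T\ge1$ has registers $Y_0,\dots,Y_T\in E$, with input $Y_0$ and output $Y_T$. Each $Y_i$ with $i\ge1$ is defined from earlier registers $Y_{i'},Y_{i''}$ by one of three instructions:
\begin{enumerate}
\item[(I1)] $Y_i=\lambda'Y_{i'}+\lambda''Y_{i''}$ with $\lambda',\lambda''\in\{0,1,-1\}$.
\item[(I2)] $Y_i[j]=P_j^{-1}\Lambda_jP_j\,Y_{i'}[j]$ for all $j$, or the same with $Y_i[j]$ and $Y_{i'}[j]$ transposed. Here $\Lambda_j$ is a diagonal $0/1$ matrix, $P_j$ has short entries, and $\|P_j^{-1}\|\le m^{\mathcal O(1)}$.
\item[(I3)] $Y_i[j]=Y_{i'}[\bar\jmath]$ for all $j$, where $\bar\jmath$ is $j$ with one fixed bit flipped.
\end{enumerate}
An error added to one register changes each later register by a linear \emph{transfer map}. The \emph{gain} $\Gamma\ge1$ is the largest norm of a transfer map, counting the identity from a register to itself. A linear map on $E$ is \emph{efficient} if a program of length $m^{o(1)}$ and gain $m^{\mathcal O(1)}$ that computes it can be written down in time $m^{1+o(1)}$.

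We use two closure rules. Let $F_1,\dots,F_J$ be efficient with uniform bounds and gain at most $\Gamma$, where $J=m^{o(1)}$.
\begin{itemize}
\item A signed sum of the $F_i$ is efficient, with gain at most $J\Gamma$.
\item The product $F_J\cdots F_1$ is efficient if all products of consecutive factors have norm at most $\Gamma'$, with $1\le\Gamma'\le m^{\mathcal O(1)}$. Indeed, an error passes to the output of its own factor, through some complete factors, and into one more factor. The gain is therefore at most $\Gamma^2\Gamma'$. The norm condition is automatic for bounded $J$.
\end{itemize}
These rules are nested only a bounded number of times below.

\begin{lemma}\label{lem:mult}
Let $L_j$ be matrices with short entries, supported on $V\times V$. The maps $Y[j]\mapsto L_jY[j]$ and $Y[j]\mapsto Y[j]L_j$ are efficient.
\end{lemma}

\begin{proof}
In blocks of order $|V|$,
\[
\begin{pmatrix}L&0\\0&0\end{pmatrix}
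=\begin{pmatrix}I&0\\0&0\end{pmatrix}
\begin{pmatrix}0&I\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\L&0\end{pmatrix}.
\]
The three factors have the form $P^{-1}\Lambda P$, with $(P,\Lambda)$ equal to
\[
\bigl(I,\diag(I,0)\bigr),\qquad
\left(\begin{pmatrix}I&-I\\0&I\end{pmatrix},\diag(0,I)\right),\qquad
\left(\begin{pmatrix}I&0\\-L&I\end{pmatrix},\diag(I,0)\right),
\]
respectively. Right multiplication follows by transposition.
\end{proof}

\subsection{Sparse Matrices as Programs}\label{app:sparse}

\begin{lemma}\label{lem:hadamard}
For every $H\in E_0$ with short entries, the map $Y\mapsto H\odot Y$ is efficient.
\end{lemma}

\begin{proof}
For an integer $0\le\rho\le9\kappa q^2$, let $M_\rho$ be the $n\times n$ matrix with $M_\rho[b,c]=1$ if $b,c\in V$ and $\|b-c\|^2=\rho$, and with zeros elsewhere.

We first show that masking every block by $M_\rho$ is efficient. Let $J_{i,u}$ be the diagonal projector onto the indices in $V$ whose $i$th digit is $u$. Multiplication by it is a single instruction (I2). Start with $Y^{0,0}=Y$ and $Y^{0,\rho}=0$ for $\rho\neq0$. For $i=1,\dots,\kappa$ compute, blockwise,
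\[
Y^{i,\rho}=\sum_{u,v=0}^{3q-1}J_{i,u}\,Y^{i-1,\,\rho-(u-v)^2}J_{i,v},
\]
omitting terms with a negative superscript. By induction, $Y^{i,\rho}$ keeps exactly the entries $(b,c)\in V\times V$ whose first $i$ digits have squared distance $\rho$. Thus $Y^{\kappa,\rho}=M_\rho\odot Y$. The program has length $\mathcal O(\kappa^2q^4)=m^{o(1)}$. At each stage a given entry survives for at most one pair $(u,v)$. Every transfer map is therefore a $0/1$ mask, and the gain is $1$.

Now consider one block and drop $j$ from the notation. Define $L_\rho[a,b]=H[b,2b-a]$ if $a\in V$, both $b$ and $2b-a$ lie in $V_0$, and $\|a-b\|^2=\rho$. All other entries of $L_\rho$ are zero. We claim that
\begin{equation}\label{eq:hadamard}
H\odot Y=\sum_{\rho=0}^{\kappa q^2}M_\rho\odot(M_\rho W_\rho),\qquad W_\rho=M_{4\rho}\odot\bigl(L_\rho(M_\rho\odot Y)\bigr).
\end{equation}
If $\|a-b\|^2=\|b-c\|^2=\rho$ and $\|a-c\|^2=4\rho$, the parallelogram law gives
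\[
\|a+c-2b\|^2=2\rho+2\rho-4\rho=0 .
\]
So the sum over $b$ that defines $W_\rho[a,c]$ has at most one term. If $\|a-c\|^2=4\rho$ and $b=(a+c)/2$ is integral, then $W_\rho[a,c]=H[b,c]Y[b,c]$. Otherwise $W_\rho[a,c]=0$.

Next let $\|b-c\|^2=\rho$. By the same identity, only $a=2b-c$ can contribute to $(M_\rho W_\rho)[b,c]$. If this point lies in $V$, the entry is $H[b,c]Y[b,c]$. If it does not, the entry is zero. In that case $H[b,c]=0$ as well, because $2b-c\in V$ whenever $b,c\in V_0$. All squared distances in $V_0$ are at most $\kappa q^2$, so Eq.~\eqref{eq:hadamard} follows.

Each of its $m^{o(1)}$ summands is a product of three masks and two maps from Lemma~\ref{lem:mult}. The closure rules finish the proof.
\end{proof}

\begin{lemma}\label{lem:sparse}
Every matrix on $E_0$ with at most $m$ nonzero entries, all of them short, is efficient.
\end{lemma}

\begin{proof}
We use the following routing theorem \citep{benes,waksman}. Every permutation of $\{0,1\}^\ell$ is a product of $2\ell-1$ layers, each of which swaps some of the pairs of strings that differ in one fixed bit. The layers can be found in time $2^\ell\ell^{\mathcal O(1)}$.

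On the coordinates of $E_0$, a layer has the form $Y\mapsto H\odot Y+H'\odot\operatorname{flip}(Y)$ with $0/1$ tensors $H,H'\in E_0$. Flipping a bit of $j$ is instruction (I3). Flipping a bit of the row or column index is covered by Lemma~\ref{lem:mult}. So each layer is efficient by Lemma~\ref{lem:hadamard}. Products of layers have norm $1$, and hence every permutation of the coordinates of $E_0$ is efficient. After one more mask, so is every \emph{partial permutation}, meaning a $0/1$ matrix with at most one $1$ in each row and column.

Let $S$ be a $0/1$ matrix with at most $m$ ones and at most one in each row. It copies each coordinate to a list of destinations, and these lists are disjoint. Then
\[
S=(I+\Pi_\ell)\cdots(I+\Pi_1)\Pi_0,\qquad \ell=\lceil\log_2m\rceil .
\]
Here $\Pi_0$ sends each coordinate to the first member of its list. For $i\ge1$, $\Pi_i$ copies the first $2^{i-1}$ members of each list to the next $2^{i-1}$, as far as these exist. All $\Pi_i$ are partial permutations, and products of consecutive factors have norm at most $2^\ell\le2m$. So $S$ is efficient, and so is $S\trans$ by transposing the factorization.

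Finally, enumerate the nonzeros of the given matrix. It equals $S_1\trans\Delta S_2$, where the diagonal matrix $\Delta$ lists their values, $S_2$ selects their columns and $S_1$ selects their rows. All three factors are efficient.
\end{proof}

\subsection{Programs as Tensor Contractions}\label{app:probes}

Stack the registers of a program into one tensor $\Y\in U_1\otimes\dots\otimes U_p$, where
\[
U_1=\R^{T+1}\otimes\R^{n_1},\qquad U_l=\R^{n_l}\quad(2\le l\le p-2),\qquad U_{p-1}=U_p=\R^n .
\]
A \emph{probe} $o$ consists of a free mode $h\in\{p-1,p\}$ and nonzero vectors $v_l\in U_l$ for $l\ne h$. Contracting $\Y$ with these vectors gives $\Phi_o\Y\in U_h$. Stacking the maps $\Phi_o$ for a list of probes gives a matrix $\Phi$.

\begin{lemma}\label{lem:probes}
Let $F$ be an efficient map on $E$ with $\|F^{-1}\|\le m^{\mathcal O(1)}$, and let $y\in E$ have short entries. In time $m^{1+o(1)}$ one can construct $m^{1+o(1)}/d$ probes and a vector $g$, all with short entries and with $\dim U_l\le d\,m^{o(1)}$, such that:
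\begin{enumerate}
\item $\Phi$ is square and $\|\Phi\|,\|\Phi^{-1}\|\le m^{\mathcal O(1)}$;
\item register $Y_0$ of $\Phi^{-1}g$ equals $F^{-1}y$;
\item $-F^{-1}y$ is a known subvector of $\zeta=(\Phi\Phi\trans)^{-1}g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a program for $F$ that begins with $Y_1=Y_0$ and never reads $Y_0$ again. For an arbitrary tensor $\Y$, let $R_i\in E$ be the left side minus the right side of instruction $i$. We attach $wn$ probes to each instruction. They have free mode $p$ unless stated otherwise, and $e$ denotes a coordinate vector.

For (I1), take for every block $j$ and row $a$
\[
v_1=(e_i-\lambda'e_{i'}-\lambda''e_{i''})\otimes e_{j_1},\qquad v_l=e_{j_l}\ \ (2\le l\le p-2),\qquad v_{p-1}=e_a .
\]
This probe returns row $a$ of $R_i[j]$.

For (I2), take $v_1=(e_i-\Lambda_j[a,a]e_{i'})\otimes e_{j_1}$ and the same middle vectors, and let $v_{p-1}$ be row $a$ of $P_j$. The probe returns row $a$ of
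\[
P_jY_i[j]-\Lambda_jP_jY_{i'}[j]=P_jR_i[j] .
\]
For the transposed instruction, exchange the last two modes.

For (I3), suppose the flipped bit belongs to $j_l$. For every unordered pair $\{j,\bar\jmath\}$, row $a$ and sign $\varsigma$, modify the probe for (I1) as follows. Use $e_i-\varsigma e_{i'}$ as the register factor, and replace $e_{j_l}$ by $e_{j_l}+\varsigma e_{\bar\jmath_l}$. The probe returns row $a$ of
\[
Y_i[j]+\varsigma Y_i[\bar\jmath]-\varsigma Y_{i'}[j]-Y_{i'}[\bar\jmath]=R_i[j]+\varsigma R_i[\bar\jmath].
\]

Add $wn$ coordinate probes that return $Y_T$. There are now $(T+1)wn\le m^{1+o(1)}/d$ probes with $n$ outputs each, so $\Phi$ is square. The bounds on $\|\Phi\|$, on the dimensions and on the time are immediate.

From $\Phi\Y$ we recover $Y_T$ and all $R_i$ by maps of norm $m^{\mathcal O(1)}$. The tensor $\Y$ is a run of the program with error $R_i$ added at step $i$. Hence
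\[
\|Y_T-FY_0\|\le\Gamma\sum_i\|R_i\|,\qquad\max_i\|Y_i\|\le\Gamma\Bigl(\|Y_0\|+\sum_i\|R_i\|\Bigr).
\]
With the bound on $F^{-1}$, these give $\|\Y\|\le m^{\mathcal O(1)}\|\Phi\Y\|$, which proves the first claim.

Let $g$ equal $y$ on the probes for $Y_T$ and zero elsewhere. Then $\Phi\Y=g$ describes an error-free run with output $y$, which proves the second claim.

Finally, $\Phi\trans\zeta=\Phi^{-1}g$. Only the probes of the first instruction involve $Y_0$, and they return $Y_1-Y_0$. So register $Y_0$ of $\Phi\trans\zeta$ is minus the part of $\zeta$ that belongs to those probes.
\end{proof}

\section{Kernel Derivatives}\label{app:kernel}

We now realize the probes of Lemma~\ref{lem:probes} as observations of full gradients, for a $p$-smooth radial kernel.

\subsection{The Inputs}

Give each probe a distinct label $u_o$, a $0/1$ vector with exactly $p$ ones. To do so, write the number of the probe with $p$ digits in the smallest possible base, and encode each digit by a coordinate vector. There are at most $m^{1+o(1)}\le d^pm^{o(1)}$ probes, so the labels fit in a space $U_0$ of dimension $d\,m^{o(1)}$. We allow $U_0$ to be padded with polynomially many unused coordinates.

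Set $\R^D=U_0\oplus U_1\oplus\dots\oplus U_p$, an orthogonal sum. Let $\delta<1$ be a power of two, to be chosen later. A probe $o$ with free mode $h$ contributes the $2^{p-1}$ inputs
\[
x_{o,s}=\delta\Bigl(u_o+\sum_{l\ne h}s_lv_l\Bigr),\qquad s=(s_l)_{l\neq h}\in\{\pm1\}^{p-1}.
\]
Write $\chi(s)=\prod_ls_l$. For a vector $\zeta=(\zeta_o)$, with $\zeta_o$ in the free space $U_h$ of probe $o$, define $Q\zeta\in\R^{DN}$ by
\[
(Q\zeta)_{o,s}=\chi(s)\,\zeta_o .
\]
Then $Q\trans Q=2^{p-1}I$.

\subsection{The Antisymmetric Part of the Gram Matrix}

\begin{lemma}\label{lem:sector}
We have $\K Q=QS$, where
\[
S=\mu_p(2\delta^2)^{p-1}(\Phi\Phi\trans+\mathcal E),\qquad\|\mathcal E\|\le m^{\mathcal O(1)}\delta^{2\eta},
\]
and the factor $m^{\mathcal O(1)}$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
For $1\le l\le p$, let $\gamma_l$ be the reflection of $\R^D$ that negates $U_l$. It permutes the inputs, and acts on $Z=(z_x)_x\in\R^{DN}$ by $(\gamma_lZ)_{\gamma_lx}=\gamma_lz_x$. This action commutes with $\K$, because $k$ is invariant under orthogonal maps. So $\K$ preserves the subspace on which $\gamma_lZ=-Z$ for all $l$.

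This subspace is the range of $Q$. Indeed, $\gamma_h$ fixes $x_{o,s}$, so the condition for $l=h$ says that $z_{o,s}\in U_h$. The other reflections fix $U_h$ pointwise, so their conditions say that $z_{o,s}$ changes sign with each $s_l$. Hence $\K Q=QS$ with $S=2^{1-p}Q\trans\K Q$.

Take probes $o,o'$ with free modes $h,h'$ and vectors $v_l,v_l'$. For $l\notin\{h,h'\}$ put $a_l=\ip{v_l}{v'_l}$. All products below run over these $l$. By the definition of a probe,
\begin{equation}\label{eq:phiphi}
\Phi_o\Phi_{o'}\trans=\Bigl(\prod_la_l\Bigr)I\quad(h=h'),\qquad
\Phi_o\Phi_{o'}\trans=\Bigl(\prod_la_l\Bigr)v'_hv_{h'}\trans\quad(h\ne h').
\end{equation}
Consider first one Gaussian component $k_t(x,x')=e^{-t\|x-x'\|^2/2}$, with Gram matrix $\K_t$. Put $\tau=t\delta^2$ and
\[
\rho=\|u_o-u_{o'}\|^2+\sum_{l\ne h}\|v_l\|^2+\sum_{l\ne h'}\|v'_l\|^2 .
\]
For $x=x_{o,s}$ and $x'=x_{o',s'}$,
\[
k_t(x,x')=e^{-\tau\rho/2}\prod_le^{\tau s_ls'_la_l}.
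\]
The corresponding block of $\K_t$ is $k_t\cdot\bigl(tI-t^2(x-x')(x-x')\trans\bigr)$. We need its rows in $U_h$ and its columns in $U_{h'}$.
\begin{itemize}
\item If $h=h'$, the $U_h$ component of $x-x'$ vanishes, and this part is $t\,k_t\,I$.
\item If $h\ne h'$, the components of $x-x'$ in $U_h$ and $U_{h'}$ are $-\delta s'_hv'_h$ and $\delta s_{h'}v_{h'}$. This part is then $t^2\delta^2s'_hs_{h'}\,k_t\,v'_hv_{h'}\trans$.
\end{itemize}
Multiply by $\chi(s)\chi(s')$ and sum over the signs. Each $l\notin\{h,h'\}$ contributes $4\sinh(\tau a_l)$. In the second case, the signs $s_{h'}$ and $s'_h$ contribute a further factor $4$. Comparing with Eq.~\eqref{eq:phiphi} gives, in both cases,
\begin{equation}\label{eq:exact}
[Q\trans\K_tQ]_{oo'}=(4\delta^2)^{p-1}\,t^p\,\vartheta(\tau)\,\Phi_o\Phi_{o'}\trans,\qquad
\vartheta(\tau)=e^{-\tau\rho/2}\prod_l\frac{\sinh(\tau a_l)}{\tau a_l},
\end{equation}
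where $\sinh(0)/0$ is read as $1$.

Now $1\le\sinh(z)/z\le e^{|z|}$ and $\sum_l|a_l|\le\rho/2$. Thus $e^{-\tau\rho/2}\le\vartheta(\tau)\le1$, and so
\[
|1-\vartheta(\tau)|\le\min\{1,\tau\rho/2\}\le(\tau\rho/2)^\eta .
\]
Integrating Eq.~\eqref{eq:exact} over $\mu$ yields
\[
\|\mathcal E_{oo'}\|\le\frac{\mu_{p+\eta}}{\mu_p}\,(\delta^2\rho/2)^\eta\,\|\Phi_o\Phi_{o'}\trans\| .
\]
The number of blocks, $\rho$ and $\|\Phi\|$ are all $m^{\mathcal O(1)}$, independently of $\delta$.
\end{proof}

\subsection{Conditioning}

The lemma above controls only an invariant subspace. The labels ensure that the entire Gram matrix is polynomially conditioned.

\begin{lemma}\label{lem:cond}
If $\delta\ge m^{-\mathcal O(1)}$ and all inputs have norm at most $1$, then $\|\K\|,\|\K^{-1}\|\le m^{\mathcal O(1)}$.
\end{lemma}

\begin{proof}
The matrix $\K$ is positive semidefinite with trace $ND\mu_1$, which bounds its norm. For the input $x_a=x_{o,s}$ define
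\[
\pi_a(x)=\prod_{i\in\operatorname{supp}u_o}\frac{x^i}\delta\ \cdot\ \prod_{l\ne h}\frac12\Bigl(1+\frac{s_l\ip{x}{v_l}}{\delta\|v_l\|^2}\Bigr),
\]
where $x^i$ is the $i$th coordinate of $x$. This polynomial has degree $2p-1$ and coefficients of size $m^{\mathcal O(1)}$. It equals $1$ at $x_a$. The first product vanishes at the inputs of other probes, and the second vanishes at the other inputs of $o$.

Fix a compact interval in $(0,\infty)$ of positive $\mu$-measure, and let $t$ lie in it. Given $Z=(z_c)_c$, put
\[
\varphi(x)=e^{-t\|x\|^2/2}\,\pi_a(x)^2\,\ip{z_a}{x-x_a}.
\]
The gradient of $\varphi$ is $e^{-t\|x_a\|^2/2}z_a$ at $x_a$, and zero at every other input.

The exponential series gives $k_t(x,x')=\sum_\iota\psi_\iota(x)\psi_\iota(x')$, summed over multi-indices $\iota$, where
\[
\psi_\iota(x)=(t^{|\iota|}/\iota!)^{1/2}\,x^\iota\,e^{-t\|x\|^2/2}.
\]
Hence $\ip{Z}{\K_tZ}=\sum_\iota\bigl(\sum_c\ip{z_c}{\nabla\psi_\iota(x_c)}\bigr)^2$. The function $\varphi$ is a combination of the polynomially many $\psi_\iota$ with $|\iota|\le4p-1$. Its coefficient vector has norm at most $m^{\mathcal O(1)}\|z_a\|$. By the Cauchy--Schwarz inequality,
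\[
e^{-t/2}\|z_a\|^2\le\sum_c\ip{z_c}{\nabla\varphi(x_c)}\le m^{\mathcal O(1)}\|z_a\|\,\ip{Z}{\K_tZ}^{1/2}.
\]
Choose $a$ with $\|z_a\|^2\ge\|Z\|^2/N$. This gives $\K_t\succeq m^{-\mathcal O(1)}I$, uniformly on the interval. All other components $\K_t$ are positive semidefinite, so integration over $\mu$ finishes the proof.
\end{proof}

\section{Reductions for the Posterior Mean}\label{app:assembly}

\subsection{Proof of Theorem~\ref{thm:sparse}}

Since $A$ is invertible, its order is at most $m$. Place it on a set of coordinates of $E_0$, let $\Pi$ be the projector onto these coordinates, and extend $y$ by zero. By Lemma~\ref{lem:sparse}, the map $F=A+I-\Pi$ is efficient. Its inverse has norm $m^{\mathcal O(1)}$, and $F^{-1}y$ is $\xi$ extended by zero. The rest of the proof uses only these properties of $F$.

Apply Lemma~\ref{lem:probes}, take the inputs of Appendix~\ref{app:kernel}, and set $G=Qg$. The bounds on $N$ and $D$ follow from Lemma~\ref{lem:probes}. For $d=m^{1/2}$ we may pad $U_0$ until $D>N$ without violating them.

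Let $0\le\sigma^2\le\delta^{2p}$. By Lemma~\ref{lem:sector},
\[
Z=Q(S+\sigma^2I)^{-1}g=\frac{Q\tilde\zeta}{\mu_p(2\delta^2)^{p-1}},\qquad\tilde\zeta=(\Phi\Phi\trans+\mathcal E')^{-1}g,
\]
where $\|\mathcal E'\|\le\|\mathcal E\|+\mathcal O(\delta^2)\le m^{\mathcal O(1)}\delta^{2\eta}$. As soon as $\|\mathcal E'\|\,\|\Phi^{-1}\|^2\le\frac12$,
\[
\|\tilde\zeta-\zeta\|\le2\|\Phi^{-1}\|^4\,\|\mathcal E'\|\,\|g\|\le m^{\mathcal O(1)}\delta^{2\eta}.
\]
The polynomial factors do not depend on $\delta$. So a choice $\delta=m^{-\mathcal O(1)}$ makes this error smaller than any prescribed inverse power of $m$, and places all inputs in the unit ball. The data are then short and can be written in time $m^{1+o(1)}$. The problem is regular by Lemma~\ref{lem:cond}.

The weights at the inputs with $s=(1,\dots,1)$ contain $\tilde\zeta$, up to the displayed scalar. Lemma~\ref{lem:probes}(3) now gives the first claim.

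For the second claim, let $\Phi_*$ consist of the $wn$ coordinate probes that return $Y_0$. Define their test inputs and their map $Q_*$ as before, with zero labels. Let $\K_*$ be the covariance between test and observed gradients. The predicted gradients are $\K_*Z$. Eq.~\eqref{eq:exact} holds for any two probes, so
\[
2^{1-p}Q_*\trans\K_*Z=(\Phi_*\Phi\trans+\mathcal E_*)\,\tilde\zeta,\qquad\|\mathcal E_*\|\le m^{\mathcal O(1)}\delta^{2\eta}.
\]
The right side is within $m^{\mathcal O(1)}\delta^{2\eta}$ of $\Phi_*\Phi\trans\zeta=\Phi_*\Phi^{-1}g=F^{-1}y$. Both recovery maps have bounded norm, so they tolerate errors as claimed. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}

The polynomial kernel is orthogonally invariant, so its Gram matrix preserves the range of $Q$. The gradient block of the kernel $e^{t\,x\trans x'}$ is $e^{t\,x\trans x'}(tI+t^2x'x\trans)$. The computation in Lemma~\ref{lem:sector} then gives Eq.~\eqref{eq:exact}, with $e^{-\tau\rho/2}$ replaced by $e^{\tau\ip{u_o}{u_{o'}}}$.

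The kernel $(x\trans x')^p/p!$ is the coefficient of $t^p$ in $e^{t\,x\trans x'}$. Taking this coefficient gives $S=(2\delta^2)^{p-1}\Phi\Phi\trans$ exactly, and likewise for the test probes. The preceding proof applies with $\mu_p$ replaced by $1$ and $\sigma^2=\delta^{2p}$. Regularity follows from $\K+\sigma^2I\succeq\sigma^2I$ and the boundedness of the inputs. \qed

\subsection{Proof of Theorem~\ref{thm:complete}}

In this subsection $n$ is the size parameter of the theorem. Clearly (b) implies (a).

\paragraph{(a) implies (c).}
Use Appendix~\ref{app:la} with $p=3$, $m=n^2$ and $d=n$, so that $w=1$. Identify the unknowns of a structured system with an $n\times n$ submatrix of $V_0\times V_0$, and let $\Pi$ project onto it. A Kronecker leaf is a left multiplication followed by a right multiplication, so it is efficient by Lemma~\ref{lem:mult}. A sparse leaf is efficient by Lemma~\ref{lem:sparse}. The expression has bounded size, so the system matrix $M$ is efficient, and so is $F=M+I-\Pi$.

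The proof of Theorem~\ref{thm:sparse} now applies to $F$. In time $n^{2+o(1)}$ it produces a regular noise-free problem with $N<D\le n^{1+o(1)}$ whose weights give the solution.

\paragraph{(c) implies (b).}
Pad $X$ with zeros to an $n\times n$ matrix. The equation
\[
\begin{pmatrix}I&0\\-X\trans&I\end{pmatrix}W=\begin{pmatrix}X&0\\0&0\end{pmatrix}
\]
is a regular structured system of order $(2n)^2$. The lower left block of its solution is $X\trans X$. These entries are short, so one solve followed by rounding gives them exactly, and with them all $r_{ac}$.

Evaluate all $\alpha(r_{ac})$ and $\beta(r_{ac})$ to $\mathcal O(\log n)$ digits, in time $n^{2+o(1)}$. Eq.~\eqref{eq:mvm} then gives an expression of bounded size that approximates $\K+\sigma^2I$ to any prescribed inverse polynomial error. Here $\mathcal S$ is a sum of four sparse leaves. Compose the expression on both sides with the projector onto the original $D\times N$ entries, and add the identity on the padded entries.

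Since $\|(\K+\sigma^2I)^{-1}\|\le n^{\mathcal O(1)}$, the resulting structured system is regular, and its solution is as close to $Z$ as required. A second solve completes the computation. \qed

\section{Reduction for the Marginal Likelihood}\label{app:clique}

We prove Theorem~\ref{thm:clique}. Put $N=5n$, $D=N+1$ and $G=0$. Up to a known constant, the log marginal likelihood is $-\frac12\log\det(\K+\sigma^2I)$. We may assume that $N$ is large. Implied constants depend only on the kernel and on $\sigma^2$.

\subsection{Choice of Scale}

\begin{lemma}\label{lem:scale}
Let $\theta=N^{-2}$. In polylogarithmic time one can find $r$ with $1\le r\le N^{\mathcal O(1)}$ such that, with $\varepsilon=\theta r$:
\begin{enumerate}
\item $N^{-\mathcal O(1)}\le\alpha(r)\le2N^{-30}$;
\item $\lambda:=\frac\varepsilon2\bigl(\beta(r-\varepsilon)-\beta(r)\bigr)\ge\theta^2\alpha(r)/64$;
\item $\alpha(r')+r'\beta(r')=\mathcal O(\alpha(r)\log N)$ for $r'\in\{r,r-\varepsilon\}$.
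\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\alpha$ and $\beta=-2\alpha'$ are decreasing and log-convex, and $\alpha(0)=\mu_1$. In particular $\alpha(2r)\ge\alpha(r)^2/\mu_1$. Also $\alpha(r)\le1/r$, because $te^{-tr/2}\le2/(er)$.

Let $j_0\ge0$ be minimal with $\alpha(2^{j_0})\le N^{-30}$. Then $1\le j_0=\mathcal O(\log N)$ and $\alpha(2^{j_0})\ge N^{-60}/\mu_1$. Increase $j$ from $j_0$ until $\alpha(2^{j+1})\le\frac34\alpha(2^j)$. Every index reached satisfies
\[
(3/4)^{j-j_0}N^{-60}/\mu_1\le\alpha(2^j)\le2^{-j}.
\]
So the process stops at some $j=\mathcal O(\log N)$, with $\alpha(2^j)\ge N^{-\mathcal O(1)}$. At $r=2^j$, convexity gives
\[
r\beta(r)/2\ge\alpha(r)-\alpha(2r)\ge\alpha(r)/4 .
\]
Thus some power of two has $N^{-\mathcal O(1)}\le\alpha(r)\le N^{-30}$ and $r\beta(r)\ge\alpha(r)/2$. Testing $\mathcal O(\log N)$ powers of two at logarithmic precision finds one that satisfies claim 1 and $r\beta(r)\ge\alpha(r)/4$.

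By the Cauchy--Schwarz inequality,
\[
-2\beta'(r)=\int t^3e^{-tr/2}d\mu\ge\frac{\beta(r)^2}{\alpha(r)}\ge\frac{\alpha(r)}{16r^2}.
\]
Convexity gives $\beta(r-\varepsilon)-\beta(r)\ge-\varepsilon\beta'(r)$, and claim 2 follows.

Finally, log-convexity of $\alpha$ gives
\[
\alpha(r-\varepsilon)\le\alpha(r)\bigl(\mu_1/\alpha(r)\bigr)^\theta\le2\alpha(r),\qquad
\frac{r'\beta(r')}{2\alpha(r')}\le\log\frac{\mu_1}{\alpha(r')}=\mathcal O(\log N),
\]
which proves claim 3.
\end{proof}

\subsection{The Instances}

Make five copies of the vertex set, called parts. Join two vertices in different parts when their originals are adjacent. If the original graph has $\mathcal N$ cliques of size five, the new graph has $120\,\mathcal N$.

For each subset $B$ of the ten pairs of parts, let $A_B$ be the adjacency matrix that keeps only the edges between pairs in $B$. Since $\|\theta A_B\|\le1/N$, we can take as inputs the columns of
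\[
\sqrt{r/2}\,(I+\theta A_B)^{1/2},
\]
with one zero coordinate appended. Their squared distances are $r_{ac}=r-\varepsilon[A_B]_{ac}$ for $a\ne c$. We analyze these exact inputs first and round them at the end.

Write $\K+\sigma^2I=s_0I+O_B$, where $s_0=\mu_1+\sigma^2$ and $O_B$ has zero diagonal blocks. By Eq.~\eqref{eq:block} and Lemma~\ref{lem:scale},
\[
\|O_B\|=\mathcal O(N\alpha(r)\log N)=o(1).
\]
So the condition number is $1+o(1)$, and
\begin{equation}\label{eq:series}
\log\det(\K+\sigma^2I)=ND\log s_0+\sum_{j=1}^5\frac{(-1)^{j+1}}{j\,s_0^j}\tr(O_B^j)+\mathcal O\bigl(N^8\alpha(r)^6\log^6N\bigr).
\end{equation}

\subsection{Isolating the Cliques}

For a function $\phi$ of $B$, put $\mathcal D\phi=\sum_B(-1)^{10-|B|}\phi(B)$. This is zero if $\phi$ does not depend on whether some particular pair belongs to $B$.

The trace $\tr(O_B^j)$ is a sum over cyclic sequences $a_1,\dots,a_j$ with distinct consecutive members. Each sequence contributes $\tr(\K_{a_1a_2}\cdots\K_{a_ja_1})$, which depends only on $D$ and the distances among its points. If the sequence misses a part, $\mathcal D$ annihilates its contribution. This removes all terms with $j\le4$.

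For $j=5$, only sequences with one vertex in each part remain. If two of their vertices are not adjacent, $\mathcal D$ again annihilates the contribution. If all are adjacent, $\mathcal D$ takes the mixed difference in all ten squared distances, each moving from $r$ to $r-\varepsilon$.

To compute this difference, number the five points cyclically and put $\Delta_i=x_i-x_{i+1}$. Expand
\[
\tr\prod_{i=1}^5\bigl(\alpha(r_{i,i+1})I-\beta(r_{i,i+1})\Delta_i\Delta_i\trans\bigr).
\]
A term that uses $h$ of the rank-one parts is a function of the sides $r_{i,i+1}$ times a product of $h$ inner products $\ip{\Delta_i}{\Delta_{i'}}$. Each inner product is linear in the squared distances. So the term is a polynomial of degree at most $h$ in the five diagonals $r_{i,i+2}$. The five differences in the diagonals annihilate it unless $h=5$. The remaining term is
\[
-\prod_{i=1}^5\beta(r_{i,i+1})\ \prod_{i=1}^5\frac{r_{i,i+2}-r_{i,i+1}-r_{i+1,i+2}}2 .
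\]
The differences in the diagonals turn the second product into $(-\varepsilon/2)^5$. The differences in the sides then turn the first product into $(\beta(r-\varepsilon)-\beta(r))^5$. The result is $\lambda^5$.

Each of the $120\,\mathcal N$ cliques gives $120$ sequences. Applying $\mathcal D$ to Eq.~\eqref{eq:series} therefore yields
\[
\mathcal D\log\det(\K+\sigma^2I)=2880\,(\lambda/s_0)^5\,\mathcal N+\mathcal O\bigl(N^8\alpha(r)^6\log^6N\bigr).
\]
By Lemma~\ref{lem:scale}, $\lambda^5\ge64^{-5}N^{-20}\alpha(r)^5$. After division by $2880(\lambda/s_0)^5$, the error term is
\[
\mathcal O\bigl(N^{28}\alpha(r)\log^6N\bigr)=o(1).
\]
Rounding to the nearest integer gives $\mathcal N$. Since $\lambda\ge N^{-\mathcal O(1)}$, it suffices to know $\lambda$, $s_0$ and the $2^{10}$ log determinants to a suitable inverse polynomial error.

It remains to round the inputs. Because $\|\theta A_B\|\le1/N$, a bounded number of terms of the binomial series gives the matrix square root to any prescribed inverse polynomial error. With classical matrix multiplication this takes time $N^{3+o(1)}$. The inputs have norm $N^{\mathcal O(1)}$ and mutual distances bounded below by a constant. Near them, the blocks in Eq.~\eqref{eq:block} are Lipschitz with constant $N^{\mathcal O(1)}$. The same holds for the log determinant near $s_0I$. Hence rounding the inputs to $\mathcal O(\log N)$ digits changes each log determinant by less than the permitted error. \qed

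\end{document}
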